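# Terminating Case Splits for Word Constraints: Quadratic Systems with One Length Inequality, and General Systems without Length Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Havlena, Lengál and Turrini solve string constraints by encoding the case-split rule in regular model checking. Their procedure is guaranteed to terminate only for quadratic systems without length constraints. We extend termination in two directions. First, we decide every quadratic system of word equations with regular constraints and one linear inequality on lengths. We can also compute the infimum of any linear function of the lengths over the models of such a system. Second, for arbitrary Boolean combinations of word equations and regular constraints, without length constraints, we give a case-split calculus that stays complete when restricted to quadratically many variables. This makes the model checking loop terminate. The first result is a new decidability result. In the second, decidability was known, and the contribution is the bound for a calculus based on case splits.

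## 1. Introduction

String solvers usually handle an equation $x\cdots=y\cdots$ by a *case split* on which of $x,y$ is a prefix of the other. The simplest such procedure is the Nielsen transformation. Chen et al. (2023) execute it symbolically using regular model checking (RMC). Their algorithm is sound and complete. They prove that it terminates on *quadratic* systems, where each variable occurs at most twice, also in the presence of regular constraints. They leave open termination with length constraints, even for quadratic equations, and list a terminating encoding for general systems as future work.

These two gaps cannot be closed simultaneously, because word equations with length constraints have since been shown to be undecidable (Gambhir, 2026; Mansutti and Starchak, 2026). We make progress on each separately.

Consider the equation $xay=yax$, and suppose that we want a model in which $c_0+c_x|x|+c_y|y|\le 0$. The case splits $x\mapsto yx$ and $x\mapsto ax$ lead back to the same equation and add $c_x(|y|+1)$ to the left-hand side of the inequality. If $c_x\ge0$, this cycle is useless. If $c_x<0$, repeating it satisfies the inequality. In general, cycles are nested, may be restricted by regular constraints, and may raise some coefficients while lowering others.

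In Section 3 we show that two rules for cycles nevertheless suffice. This gives our main result, Theorem 9: **quadratic systems with regular constraints and one linear length inequality are decidable**. Such an inequality is an *atomic length constraint* in the sense of Chen et al. The equations need only be quadratic, whereas the result of Lin and Majumdar (2021) for general length constraints needs a flat proof graph. We do not treat conjunctions of several inequalities, and in particular not length equalities.

In Section 4 we turn to non-quadratic systems without length constraints. We first show that an unsatisfiable equation need not have a regular invariant in the encoding of Chen et al. We then give a different calculus and prove that every model of a system of size $n$ has a derivation with $O(n^2)$ variables at each step. Section 5 derives a terminating RMC procedure for Boolean combinations. Section 6 compares the results with earlier work and credits the ideas that we use.

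## 2. Preliminaries

### 2.1. Words and periods

Fix a finite alphabet $\Sigma$. An integer $q\ge1$ is a *period* of a word $w$ if $w[i]=w[i+q]$ whenever both are defined. The least period is $\operatorname{per}(w)$. It does not increase when we pass to a factor. By Fine and Wilf (1965), a word of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$.

**Lemma 1.**

1. If $w$ has period $q$, and a factor of length at least $q$ has a period $d$ dividing $q$, then $w$ has period $d$.
2. If $xt$ and $ty$ have period $q$ and $|t|\ge q$, then $xty$ has period $q$.
3. A factor of $w$ of length at least $2\operatorname{per}(w)$ has least period $\operatorname{per}(w)$.
4. If $t\ne w$ is a prefix and a suffix of $w$, then $|w|-|t|$ is a period of $w$.

*Proof.* Items 1, 2 and 4 follow from the definition. Item 3 follows from the theorem of Fine and Wilf and item 1. ∎

### 2.2. String constraints

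A *symbol* is a letter or a variable. A *word equation* equates two strings of symbols. A *regular constraint* is $x\in\mathcal L(\mathcal A)$ or its negation, for a finite automaton $\mathcal A$. A procedure is *sound* if it returns only models, *complete* if it returns a model whenever one exists, and *terminating* if it always stops.

Let $\mu\colon\Sigma^*\to M$ map a word to its Boolean transition matrix in the disjoint union of the input automata. The monoid $M$ is finite, and $\mu(w)$ determines which regular constraints $w$ satisfies.

A *labelled system* consists of a finite set of variables, finitely many equations over them, and a label $m(x)\in M$ for each variable. A variable need not occur in any equation. Put $m(a)=\mu(a)$ for letters. A *model* $I$ assigns a **nonempty** word to each variable so that the equations hold and $\mu(I(x))=m(x)$.

A conjunction of equations and regular constraints reduces to finitely many labelled systems. We choose the empty variables and the labels of the others, consistently with the regular constraints, and erase the empty variables. This preserves being quadratic and turns one length inequality into one length inequality.

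### 2.3. Nielsen transformation

Consider a quadratic labelled system with its equations in a list. To *reduce* it, repeatedly remove a common first symbol from the two sides of the first equation, and delete that equation if it becomes $\varepsilon=\varepsilon$. A reduced system is a *node*. It is *terminal* if it has no equations.

Suppose one side of the first equation of a node $N$ starts with a variable $x$ and the other with a symbol $\alpha$. An edge $N\xrightarrow{\sigma}N'$ applies one of the following substitutions $\sigma$ to all equations and then reduces:

- $x\mapsto\alpha$, provided $m(x)=m(\alpha)$; the variable $x$ is removed;
- $x\mapsto\alpha x$; the new label of $x$ is any $s\in M$ with $m(\alpha)s=m(x)$.

These steps keep the system quadratic and do not increase its size. So only finitely many nodes are reachable. The following facts are standard (Robson and Diekert, 1999):

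- **(N1)** If $I$ is a model of $N'$, then $I\circ\sigma$ is a model of $N$.
- **(N2)** Every model of a nonterminal node $N$ equals $I\circ\sigma$ for some edge $N\xrightarrow{\sigma}N'$ and some model $I$ of $N'$ of smaller total length.

Hence a node has a model exactly when it can reach a terminal node whose labels all lie in $\mu(\Sigma^+)$. We delete all other nodes and call the result the *proof graph* $G$. Thus **every node of $G$ has a model**.

### 2.4. Regular model checking

An RMC problem $(\mathcal I,\mathcal T,\mathcal D)$ consists of regular sets $\mathcal I,\mathcal D$ of configurations and a rational transition relation $\mathcal T$. The *RMC loop* (Algorithm 1 of Chen et al.) computes $\mathcal I,\mathcal T(\mathcal I),\mathcal T^2(\mathcal I),\ldots$. It stops when the current set meets $\mathcal D$ or is contained in the union of the earlier sets. An *unsat-invariant* is a set that contains $\mathcal I$, is closed under $\mathcal T$, and is disjoint from $\mathcal D$.

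## 3. Solving Quadratic Systems with a Length Inequality

### 3.1. Nielsen transformation as an operation on costs

A *cost* at a node is an integer vector $c$ with an entry $c_x$ for each variable and a constant entry $c_0$. Its value is
$$c(I)=c_0+\sum_x c_x|I(x)|.$$
We also evaluate costs on vectors of lengths, and we order costs entrywise. A *goal* is a pair $(N,c)$ with $N$ in $G$. It is *solvable* if $c(I)\le0$ for some model $I$ of $N$.

An edge $N\xrightarrow{\sigma}N'$ *transports* $c$ to the cost $I\mapsto c(I\circ\sigma)$ at $N'$. Transport is linear. For $x\mapsto\alpha x$ it adds $c_x$ to $c_\alpha$, where $c_\alpha$ means $c_0$ if $\alpha$ is a letter, and changes nothing else. We call $x$ the *winner* and $\alpha$ the *loser* of this edge.

A *component* is a strongly connected component of $G$. An edge is *internal* if both its ends lie in the same component.

**Lemma 2.** Let $N\xrightarrow{\sigma}N'$ be internal, with first equations $U=V$ and $U'=V'$. Then $\sigma$ has the form $x\mapsto\alpha x$, the variable $x$ occurs twice in $UV$, and
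$$\sigma(U)=\alpha U',\qquad \sigma(V)=\alpha V'.$$
If an internal edge leaving $N'$ has a winner other than $x$, its loser is $x$.

*Proof.* No variable or equation disappears along a cycle. Each edge of a cycle inserts at most two symbols into the first equation and removes at least two. So it inserts and removes exactly two. After the step, $x$ still heads one side, which gives the last claim. ∎

Fix a component. A variable is *active* if it wins on some internal edge of that component. By Lemma 2, internal edges preserve the number of occurrences of each symbol in the first equation. Therefore both occurrences of an active variable lie in the first equation at every node of the component.

At a node with first equation $U=V$, let $e$ be the vector of coefficients of the affine function
$$I\mapsto\tfrac12\bigl(|I(U)|-|I(V)|\bigr).$$
It depends only on the node. By Lemma 2, internal edges transport $e$ just as they transport a cost. For active $y$ we have $e_y\in\{-1,0,1\}$. An active variable is *balanced* at the node if $e_y=0$, that is, if it occurs once on each side.

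### 3.2. Pumping a balanced variable

**Lemma 3.** Let $y$ be balanced at $N$, and let $I$ be a model of $N$. Then $N$ has models that differ from $I$ only at $y$ and in which $y$ is arbitrarily long.

*Proof.* Write the first equation as $U=V$, with $U=U_1yU_2$ and $V=V_1yV_2$. By symmetry, assume $I(V_1)=I(U_1)t$ for a word $t$. With $w=I(y)$ we get
$$w\,I(U_2)=t\,w\,I(V_2).\tag{1}$$

Take a closed walk at $N$ through all internal edges of the component, and let $\sigma$ be its composed substitution. It fixes every symbol that is not active. For active $x$, the term $\sigma(x)$ has length at least two, ends in $x$, and contains every symbol that loses to $x$ on the walk. Whenever the winner changes, the old winner loses to the new one, by Lemma 2. Going around the walk, we see that every active variable occurs in some $\sigma^r(y)$.

Write $V=V'zV''$, where $z$ is the last occurrence of an active variable in $V$. By Lemma 2, $V$ is a suffix of $\sigma(V)$, and we have $\sigma(V'')=V''$. So $V'z$ is a suffix of $\sigma^r(V'z)$ for every $r$. The term $\sigma^r(z)$ is also a suffix of it, and its length tends to infinity. Hence $V'z$ is a suffix of $\sigma^r(z)$ for large $r$.

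It follows that the prefix $V_1y$ of $V'z$ is a factor of some $\sigma^r(y)$. By (N1), the word $I(\sigma^r(y))$ has the same image under $\mu$ as $w$, and it contains $tw$. Writing $s=\mu(w)$ and $\tau=\mu(t)$, we obtain
$$s=g\tau sh\quad\text{for some }g,h\in M.\tag{2}$$

If $t=\varepsilon$, then (1) holds for any value of $y$. We can use the words $I(\sigma^r(y))$, which have image $s$ and unbounded length.

Now let $t\ne\varepsilon$. Every word $t^kw$ satisfies (1) in place of $w$, so it remains to preserve the label. By (1), $w$ is a prefix of $tw$. Thus $\tau s=s\kappa$ for some $\kappa\in M$.

Iterating (2) gives $s=(g\tau)^nsh^n$ for all $n\geq 1$. Choose $n$ with $(g\tau)^n$ idempotent. Then $(g\tau)^ns=s$, so $g'\tau s=s$ for some $g'\in M$. Consequently,
$$g'\tau^{k+1}s=g'\tau s\kappa^k=s\kappa^k=\tau^ks\qquad(k\ge0).$$
Choose $i<j$ with $\tau^is=\tau^js$. Multiplying $i$ times by $g'$ on the left gives $\tau^{j-i}s=s$. All words $t^{k(j-i)}w$ therefore have image $s$.

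In both cases the other equations are unaffected, since $y$ does not occur in them. ∎

Call a goal *falling* if some walk in $G$, possibly empty, transports it to a goal $(N,c)$ with $c_y<0$ for a variable $y$ balanced at $N$. By Lemma 3 and (N1), the cost of a falling goal is unbounded below on its models. In particular, a falling goal is solvable.

### 3.3. The algorithm

Starting from a root goal, we build a tree of goals. Each goal has a *history*, which is a set of its ancestors and is empty at the root. For a goal $(N,c)$, apply the first applicable rule.

1. **Stop.** If $N$ is terminal, the goal is a leaf.
2. **Cover.** If the history contains $(N,c')$ with $c'\le c$, the goal is a leaf.
3. **Accelerate.** Suppose the history contains $(N,c')$ such that $\Delta=c-c'$ is nonnegative on all active variables of the component of $N$, and is zero on all winners of the closed walk from $(N,c')$ to $(N,c)$. Create the single child $(N,\Delta+1)$, with empty history. Here $1$ is added to the constant entry.
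4. **Expand.** For every edge of $G$ leaving $N$, create a child by transporting $c$. Its history is that of $(N,c)$ together with $(N,c)$.

Note that every goal in a history was expanded.

At a terminal node the variables range independently over nonempty regular languages. From their shortest and longest word lengths we can compute the infimum of the cost, and so decide whether the goal is solvable.

The algorithm builds the tree breadth first. It reports *satisfiable* when it finds a solvable terminal goal, and *unsatisfiable* if it completes the tree without finding one.

**Lemma 4.** If a goal of the tree is solvable, so is the root. If moreover the branch to that goal uses Accelerate, the root cost is unbounded below on the models of the root.

*Proof.* Solvability passes from the child of an expansion to its parent, by (N1).

Consider an acceleration, and let $\sigma$ be the substitution of its closed walk. The walk transports $c'$ to $c'+\Delta$. It transports $\Delta$ to itself, because $\Delta$ vanishes on the winners. Hence
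$$c'(I\circ\sigma^r)=c'(I)+r\Delta(I).$$
If the child is solvable, then $\Delta(I)\le-1$ for some model $I$ of $N$. So the ancestor $(N,c')$ has a cost that is unbounded below, and is solvable.

The first claim follows by induction on the depth. For the second, consider the first acceleration on the branch. Its child is solvable by the same induction. Its goal $(N,c')$ is reached from the root by expansions only, so every value of $c'$ on a model is a value of the root cost on a model. ∎

For completeness, we use the RMC formulation of length constraints, adapted to $G$. A configuration is a pair $(N,\ell)$, where $\ell$ assigns a positive length to each variable and is written in binary. There is a transition from $(N,\ell)$ to $(N',\ell')$ if, for an edge $N\xrightarrow{\sigma}N'$, each $\ell(x)$ is the length of $\sigma(x)$ under $\ell'$. The initial configurations are the length vectors at the root node with root cost at most zero. The destinations are the length vectors of models of terminal nodes. Define
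$$\mathit{Inv}=\{(N,\ell)\mid c(\ell)\le0\text{ for some goal }(N,c)\text{ of the tree}\}.$$

**Lemma 5.** The set $\mathit{Inv}$ contains the initial configurations and is closed under transitions. If the root is solvable, some terminal goal of the tree is solvable.

*Proof.* The root accounts for the initial configurations. Let $c(\ell)\le0$ for a goal $(N,c)$ with $N$ nonterminal. We claim that the same holds for an expanded goal at $N$.

If $(N,c)$ is covered, use the covering goal. If it is accelerated, then $c=c'+\Delta$, so $c'(\ell)\le0$ or $\Delta(\ell)+1\le0$. Both $(N,c')$ and $(N,\Delta+1)$ are expanded, the latter because its history is empty. This proves the claim. The children of the expanded goal account for all successors of $(N,\ell)$.

By (N2), the length vector of a model of the root reaches a destination. If the model has cost at most zero, this destination lies in $\mathit{Inv}$, which gives a solvable terminal goal. ∎

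### 3.4. Termination

For a goal $(N,c)$ and a set $W$ of active variables, put
$$\lambda_W^+=\min\{c_x\mid x\in W,\ e_x=1\},\qquad
\lambda_W^-=\min\{c_x\mid x\in W,\ e_x=-1\},$$
where $\min\emptyset=+\infty$.

**Lemma 6.** Transport a goal that is not falling along a walk of internal edges whose winners lie in $W$. Then $\lambda_W^+$ and $\lambda_W^-$ never decrease.

*Proof.* Balanced variables have nonnegative coefficients throughout the walk. A step adds the pair $(c_x,e_x)$ of the winner to the pair $(c_\alpha,e_\alpha)$ of the loser, and changes nothing else.

Suppose that $\alpha\in W$ and that the new $e_\alpha$ equals $1$. The old values $e_x,e_\alpha$ lie in $\{-1,0,1\}$, so one is $1$ and the other is $0$. The new $c_\alpha$ is thus the sum of a number that is at least $\lambda_W^+$ and a nonnegative number. The argument for $\lambda_W^-$ is symmetric. ∎

**Lemma 7.** A branch uses Accelerate at most once in each component.

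*Proof.* After an acceleration, all active coefficients are nonnegative. While the branch stays in the component, no entry of the cost can therefore decrease. If a node repeats, Cover applies before Accelerate. A branch cannot return to a component that it has left. ∎

**Lemma 8.** If no goal of the tree is falling, the tree is finite.

*Proof.* Otherwise König's lemma gives an infinite branch. By Lemma 7, it has a tail
$$(N^0,c^0),\ (N^1,c^1),\ \ldots$$
inside one component, in which every goal is expanded. Each of these goals is in the history of all later ones. Let $W$ be the set of winners in the tail. By dropping a prefix, assume that each member of $W$ wins infinitely often. Lemma 6 applies to the tail.

*Case 1: $\lambda_W^++\lambda_W^-\ge0$ at some time.* Choose an integer $\theta$ with $-\lambda_W^-\le\theta\le\lambda_W^+$ at that time. From then on,
$$c_x-\theta e_x\ge0\qquad\text{for all }x\in W.$$
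The vector $c-\theta e$ is transported like a cost, so none of its entries decreases any more. Take two later times $i<j$ with $N^i=N^j$. They have the same vector $e$, so $c^i\le c^j$. Then Cover applies at time $j$, a contradiction.

*Case 2: $\lambda_W^++\lambda_W^-<0$ at all times.* Both minima are then integers. They are nondecreasing and have a negative sum, so they are eventually constant.

Apply Lemma 6 also to the set of all active variables. Since balanced coefficients are nonnegative, it shows that all active coefficients are bounded below. By Dickson's lemma there are times $i<j$, after $\lambda_W^+$ has become constant, such that $N^i=N^j$ and $\Delta=c^j-c^i$ is nonnegative on all active variables.

We claim that $\Delta$ vanishes on $W$. Suppose not. For $k\ge j$, let $\Delta^k$ be the transport of $\Delta$ along the tail from time $j$ to time $k$. Its active entries are nonnegative, so no entry ever decreases.

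Let $W'\subseteq W$ be the nonempty set of variables whose entry eventually becomes positive. If $W'\ne W$, then at arbitrarily late times a winner $x\notin W'$ is immediately followed by a winner $x'\in W'$. By Lemma 2, $x$ loses to $x'$, so its entry becomes positive. This is impossible. Hence $\Delta^k$ is positive on all of $W$ for large $k$.

Now start from $(N^i,c^i)$, but follow the edges that the tail takes from time $j$ on. By linearity, this walk passes through the goals $(N^k,c^k-\Delta^k)$. For large $k$,
$$\lambda_W^+(N^k,c^k-\Delta^k)<\lambda_W^+(N^k,c^k)=\lambda_W^+(N^i,c^i).$$
This contradicts Lemma 6 and proves the claim.

So Cover or Accelerate applies at time $j$, again a contradiction. ∎

**Theorem 9.** Let $\Phi$ be a quadratic system of word equations with regular constraints. Let $c=c_0+\sum_xc_x|x|$ have integer coefficients.

1. There is a sound, complete and terminating procedure for $\Phi\wedge c\le0$.
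2. If this formula is unsatisfiable, the RMC problem of Section 3.3, for each root goal, has a computable regular unsat-invariant. At each node it is a finite union of half-spaces.
3. If $\Phi$ is satisfiable, the infimum of $c$ over its models, an element of $\mathbb Z\cup\{-\infty\}$, is computable.

*Proof.* Section 2.2 gives finitely many labelled systems. Discard those without a model and treat the others separately as roots.

(1) If the root is solvable, breadth-first search finds a solvable terminal goal, by Lemma 5. A model can then be found by enumeration. If the root is not solvable, no goal is solvable, by Lemma 4. In particular no goal is falling, so the tree is finite by Lemma 8, and the algorithm reports *unsatisfiable*.

(2) In this case the tree is finite and has no solvable goal. By Lemma 5, $\mathit{Inv}$ is an unsat-invariant. Sets defined by linear inequalities are effectively regular in binary encoding.

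(3) Build the tree and, in parallel, search for a walk showing that one of its goals is falling. By Lemma 8, one of the two tasks finishes. By Lemmas 3 and 4 and (N1), the infimum is $-\infty$ in each of these cases:

- some goal is falling;
- some terminal goal has a cost that is unbounded below;
- some terminal goal below an acceleration is solvable.

If none of these has been detected, we have the whole finite tree. Adding a constant to the root cost adds it to the goals reached by expansions only, and changes nothing else in the tree. Apply Lemmas 4 and 5 to all these shifted costs. They show that the infimum is the least value attained at a terminal goal reached by expansions only. ∎

As a consequence, we can decide whether such a system $\Phi$ *entails* a given conjunction of linear length equalities and inequalities. The negation of that conjunction is a disjunction of single inequalities.

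## 4. Solving a General System of Word Equations

From now on there are no length constraints, and variables may occur any number of times.

### 4.1. Towards a terminating encoding

In view of Theorem 9, one might try to keep the Nielsen rules and search for regular invariants. This fails for general equations.

Chen et al. encode an equation by writing its sides on two tracks and padding the shorter one with $\Box$. Their steps are $x\mapsto\alpha x$ and $x\mapsto\varepsilon$ for a leading variable $x$, followed by removal of the common prefix. Variables may be empty in this subsection.

**Proposition 10.** The equation $xa\,xbx=ax\,ybyaz$, with letters $a\ne b$, is unsatisfiable but has no unsat-invariant that is regular in this encoding.

*Proof.* A model satisfies $xa=ax$, so $x=a^k$. Then $a^kba^k=ybyaz$ forces $y=a^k$ and $az=\varepsilon$, which is impossible.

Applying $x\mapsto ax$ exactly $k$ times and then $x\mapsto\varepsilon$ gives $a^kba^k=ybyaz$. An invariant therefore contains all these equations. For $k\ge4$, the encoding ends in $k$ copies of the column $(a,\Box)$.

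If the invariant is regular, pumping in this block puts some equation $a^kba^{k+j}=ybyaz$ with $j\ge1$ into it. This equation has the model $y=a^k$, $z=a^{j-1}$. By completeness of the Nielsen transformation it reaches $\varepsilon=\varepsilon$, a contradiction. ∎

### 4.2. Case splits on triangular systems

A labelled system is *triangular* if its equations form a set and each has the form $z=xy$ for symbols $x,y,z$. We use four rules. The first is the case split.

**(split)** Given distinct equations $z=xy$ and $z=x'y'$, replace the second by $x'=xt$ and $y=ty'$. Here $t$ is a fresh variable with any label.

**(merge)** Replace a variable everywhere by another symbol with the same label, and remove the variable.

**(drop)** Remove a variable $z$ that occurs in no equation, provided $m(z)\in\mu(\Sigma^+)$. Alternatively, if its only occurrence is as the left side of $z=xy$, and $m(z)=m(x)m(y)$, remove it together with that equation.

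**(power)** Choose a set $P$ of variables such that every equation containing a member of $P$ has its left side in $P$. Choose a symbol $u$ and, for each $v\in P$, symbols $r_v,s_v$ and a number $k_v\ge0$ with
$$m(v)=m(r_v)\,m(u)^{k_v}\,m(s_v).$$
Put $\bar v=r_vs_v$ for $v\in P$. For all other symbols put $\bar v=v$ and $k_v=0$. For each equation $v=xy$ with $v\in P$, require that

- $h=k_v-k_x-k_y$ lies in $\{0,\ldots,7\}$;
- $r_x$ and $r_v$ are the same symbol if $x\in P$;
- $s_y$ and $s_v$ are the same symbol if $y\in P$.

Replace that equation by
$$r_vu^hs_v=\bar x\,\bar y.\tag{3}$$
Write (3) in triangular form by naming the products $r_vu,\ldots,r_vu^h$, then $(r_vu^h)s_v$, and those of $\bar x,\bar y$ that are products. Finally, remove $P$. All symbols chosen in this rule lie outside $P$. They may be old or fresh, and need not be distinct.

**Lemma 11.** If the result of a rule has a model, so does the original system.

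*Proof.* For (split), we have $z=xy=xty'=x'y'$. For (merge) and (drop), give the removed variable the evident value.

For (power), set $v=r_vu^{k_v}s_v$ for $v\in P$, identifying symbols with their values. The labels are correct. Consider an old equation $v=xy$ with $v\in P$.

- If $x,y\in P$, cancellation in (3) gives $s_xr_y=u^h$. Hence $xy=r_vu^{k_x+h+k_y}s_v=v$.
- If only $x\in P$, cancellation gives $s_xy=u^hs_v$. Hence $xy=r_vu^{k_x+h}s_v=v$. The case where only $y\in P$ is symmetric.
- If neither is in $P$, then $h=k_v$, and (3) is the required equality. ∎

### 4.3. Counting the words created by case splits

The word $t$ created by (split) lies between two cuts of the same word. We show that a fixed pair of cuts gives few such words at any one time.

Fix two pairs of words $(L,R)$ and $(L',R')$. A nonempty word $t$ is a *$p$-link* for them if there are words $x,y$, possibly empty, such that

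- $x$ is a suffix of $L$, and $ty$ is a prefix of $R$;
- $xt$ is a suffix of $L'$, and $y$ is a prefix of $R'$;
- $\operatorname{per}(xty)\ge p$.

Every link is a prefix of $R$ and a suffix of $L'$, so it is determined by its length. Conversely, a nonempty word $t$ that is a prefix of $R$ and a suffix of $L'$ is a $\operatorname{per}(t)$-link.

**Lemma 12.** For the fixed pairs and every $p\ge1$:

1. There are at most $208$ $p$-links of length at most $13p$.
2. There are at most two words $t$ with $|t|\ge2p$ and $\operatorname{per}(t)\le p$ that are $p'$-links for some $p'>\operatorname{per}(t)$.
3. The lengths of distinct links with least period $p$ differ by at least $p$.

*Proof.* (1) Index the words $Z=LR$ and $Z'=L'R'$ so that $R$ and $R'$ start at position $0$. A link $t$ with witnesses $x,y$ gives the interval $A=[-|x|,|t|+|y|)$. On $A$, the word $Z$ spells $xty$ and satisfies
$$Z[i]=Z'[i-|t|].$$
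If the lengths of two links differ by $d$, these identities show that $Z$ has period $d$ on the intersection of their intervals.

Since $|A|\ge p$, the interval $A$ contains $[-\lceil p/2\rceil,0)$ or $[0,\lceil p/2\rceil)$. Classify the links by this alternative, and by the interval $((j-1)p/4,jp/4]$, $1\le j\le52$, that contains their length. There are $104$ classes.

Suppose that a class contains three links. Among their intervals choose $A_1$ with the leftmost left end and $A_2$ with the rightmost right end, possibly $A_1=A_2$. Let $A$ be the interval of a link not chosen. Then $A\cap A_1$ is an initial segment of $A$, and $A\cap A_2$ is a final segment. On them $Z$ has periods $d_1,d_2<p/4$, and they share at least $p/2$ positions.

By Fine and Wilf, their common part has period $d=\gcd(d_1,d_2)$. By Lemma 1(1) both segments have period $d$, and by Lemma 1(2) so does all of $A$. This contradicts $\operatorname{per}(xty)\ge p$. Each class thus has at most two links.

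(2) By Lemma 1(3), all these words have the same least period $q$. For each of them, $xty$ does not have period $q$. By Lemma 1(2), either $ty$ or $xt$ does not have period $q$.

Suppose that $ty$ does not. Let $s$ be the suffix of $L'$ of length $q$. The longest prefix of $R$ with period $q$ is then $ty_0$, where $y_0$ is the longest common prefix of $R'$ and $sss\cdots$. Neither this prefix of $R$ nor $y_0$ depends on $t$. So at most one $t$ is of this kind. The other case is symmetric.

(3) The shorter link is a prefix and a suffix of the longer one. Apply Lemma 1(4). ∎

### 4.4. Completeness with quadratically many variables

Put $B(n)=920n^2+n+1$.

**Lemma 13.** Let a triangular system with at most $n$ variables and at most $n$ equations have a model. Then the four rules transform it into the system without variables and equations, through systems with at most $B(n)$ variables.

*Proof.* We follow a fixed model $I$. By (merge), we keep one symbol for each value, and we identify symbols with their values. Variables are thus distinct words of length at least two, each labelled by its image under $\mu$.

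Call the following pairs *anchors*: $(I(x),I(y))$ for each initial equation $z=xy$, and $(I(x),I(x))$ for each initial variable. There are at most $2n$ anchors. From now on, a link is a link for some ordered pair of anchors. An equation $z=xy$ is *anchored at* $(L,R)$ if $x$ is a suffix of $L$ and $y$ is a prefix of $R$.

The *key* of a variable $z$ is $(\operatorname{per}(z),|z|)$, ordered lexicographically. In each round we choose a variable $z$ with greatest key $(p,\ell)$. It occurs on no right side, since the corresponding left side would have a greater key. The round removes $z$ and creates only factors of $z$ with smaller keys. All variables are factors of the initial values, so the process ends. When no variable is left, no equation is left either, since left sides have length at least two.

We maintain two invariants:

- **(I1)** Every equation is true and anchored at some anchor.
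- **(I2)** A variable $t$ created in a round with key $(p,\ell)$ is a $p$-link, and either $|t|\le13p$ or $|t|>\ell-20p$.

In particular, every variable, initial or created, is a prefix of the second word of some anchor and a suffix of the first word of some anchor.

*Round A: no equation $z=xy$ has both $|x|\ge10p$ and $|y|\ge10p$.*

While there are two equations $z=xy$ and $z=x'y'$ with $|x|<|x'|$, apply (split) with $x'=xt$. Merge $t$ if its value is already a symbol.

The new equations $x'=xt$ and $y=ty'$ are anchored where $z=xy$ and $z=x'y'$ were, respectively. The factorization $z=xty'$ shows that $t$ is a $p$-link. Each of the two cuts is less than $10p$ from an end of $z$. Hence $|t|<10p$ or $|t|>\ell-20p$.

Each split decreases the number of equations with left side $z$. When at most one remains, apply (drop).

*Round B: some equation $z=x_0y_0$ has $|x_0|,|y_0|\ge10p$.*

Let $(L_0,R_0)$ be its anchor, and let $u$ be the prefix of $y_0$ of length $p$. Then $x_0$ is a suffix, and $y_0$ a prefix, of a power of $u$. By Lemma 1(3), $\operatorname{per}(uu)=p$, and every factor of a power of $u$ of length at least $2p$ has least period $p$. In particular $u$ is primitive, so such a factor has a unique alignment with the copies of $u$.

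Let $P$ consist of all variables of length at least $6p$ that are factors of a power of $u$. It contains $z$. Suppose that a member of $P$ occurs on the right side of an equation with left side $v$. Then $\operatorname{per}(v)=p$ by the choice of $z$. So $v$ is a factor of a power of $u$, and $v\in P$.

Using its alignment, write each $v\in P$ uniquely as
$$v=r_vu^{k_v}s_v,\qquad 2p\le|r_v|,|s_v|<3p,$$
where $r_v$ is a suffix, and $s_v$ a prefix, of a power of $u$.

Consider an equation $v=xy$ with $v\in P$. By uniqueness of the alignment, $r_x=r_v$ if $x\in P$, and $s_y=s_v$ if $y\in P$. The word $\bar x\bar y$ arises from $v$ by deleting $k_x+k_y$ aligned copies of $u$. Thus
$$hp=|\bar x|+|\bar y|-|r_v|-|s_v|.$$
Both $\bar x$ and $\bar y$ are shorter than $6p$, so $h\le7$. If $x\in P$, then $hp\ge|s_x|-|s_v|>-p$, so $h\ge0$. The case $y\in P$ is symmetric, and otherwise $h=k_v\ge0$. Both sides of (3) have the same length and the same alignment, so (3) is true. We apply (power), reusing symbols outside $P$ that already have the required values.

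The new words are $u$ and words of the forms $s_v$, $r_vu^i$ and $r_vu^is_v$, with $0\le i\le\min(7,k_v)$. They are factors of a power of $u$ and shorter than $13p$. Since $\ell\ge20p$, they are factors of $z$ with smaller keys. Moreover:

- $r_vu^i$ is a prefix of $v$ and, being shorter than $10p$, a suffix of $x_0$;
- $s_v$ is a prefix of $y_0$ and a suffix of $v$;
- $r_vu^is_v$ is a prefix and a suffix of $v$.

These words have least period $p$, so they are $p$-links. The word $u$ is a $p$-link for the anchor $(L_0,R_0)$ taken twice, with witnesses $\varepsilon$ and $u$. This proves (I2).

The equations naming the products $(r_vu^i)u$ and $(r_vu^i)s_v$ are anchored at $(L_0,R_0)$. The equation with right side $\bar x\bar y$ is anchored where $v=xy$ was, because $\bar x$ is a suffix of $x$ and $\bar y$ is a prefix of $y$. This proves (I1).

*The number of variables.* Let $(p,\ell)$ be the current greatest key. Consider a current variable $t$ that was created in a round with key $(p',\ell')\ge(p,\ell)$. It is a $p'$-link for some pair of anchors, and $\operatorname{per}(t)\le p$. For a fixed pair there are three cases.

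- If $|t|\le13p$, Lemma 12(1) allows at most $208$ words.
- If $|t|>13p$ and $\operatorname{per}(t)<p'$, Lemma 12(2) allows at most two.
- Otherwise $\operatorname{per}(t)=p'=p$. Then (I2) gives $\ell-20p<|t|\le\ell$, and Lemma 12(3) allows at most $20$.

There are at most $4n^2$ pairs of anchors. Add the initial variables and the one temporary variable between a split and a merge. The total is at most $230\cdot4n^2+n+1=B(n)$. ∎

## 5. Handling Boolean Combinations of String Constraints

**Theorem 14.** Let $\varphi$ be a Boolean combination of word equations and regular constraints, without length constraints. One can construct an RMC problem whose configurations are triangular systems with $O(|\varphi|^2)$ variables and whose transitions are the four rules of Section 4.2, such that the RMC loop is sound, complete and terminating for $\varphi$.

*Proof.* Choose truth values for the atoms that make $\varphi$ true. Following Abdulla et al. (2014), replace each negated equation $U\ne V$ by one of
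$$U=Vax,\qquad Uax=V,\qquad U=yax_1\ \wedge\ V=ybx_2,$$
with fresh variables and letters $a\ne b$. Pass to labelled systems as in Section 2.2. Discard a system if an equation has exactly one empty side, and delete equations $\varepsilon=\varepsilon$.

Name the products on both sides of each equation by fresh variables, labelled with the corresponding products in $M$. Identify the two symbols that now stand for the sides. Discard the system if their labels differ or they are distinct letters.

All these choices give a finite set $\mathcal I$ of triangular systems, each with at most $n=O(|\varphi|)$ variables and equations. The formula $\varphi$ is satisfiable exactly when one of them is.

As configurations, take all triangular labelled systems over a fixed pool of $B(n)$ variable names, written as words in a fixed order. Let $\mathcal T$ consist of all applications of the rules between configurations, up to renaming. Let $\mathcal D$ contain only the empty system.

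The relation $\mathcal T$ is finite, hence rational. It is also computable. The only unbounded choice is that of the numbers $k_v$ in (power). Once the other choices and the values $h$ are fixed, these numbers must satisfy linear equations and lie in ultimately periodic sets determined by the powers of $m(u)$. This is a decidable Presburger condition.

By Lemmas 11 and 13, $\mathcal D$ is reachable exactly when $\varphi$ is satisfiable. The proof of Lemma 11 extracts a model from a path. There are finitely many configurations, and each iteration that does not stop visits a new one. So the loop terminates. ∎

**Discussion.** Table 1 updates the summary of Chen et al. We give no complexity bound for Theorem 9, and neither procedure has been implemented. We leave open whether Theorem 9 extends to non-quadratic systems. The proof of Lemma 6 uses $|e_y|\le1$, which fails for them.

| Additional constraints | Quadratic system | General system | Boolean combination |
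|---|---|---|---|
| none, or regular | SCT | **SCT** (Theorem 14) | **SCT** (Theorem 14) |
| regular and one length inequality | **SCT** (Theorem 9) | SC | SC |
| arbitrary length constraints | SC | SC, undecidable | SC, undecidable |

*Table 1. S: sound, C: complete, T: terminating. Termination in the bold entries is proved here.*

## 6. Related Work

Satisfiability of word equations is decidable (Makanin, 1977) and in PSPACE (Plandowski, 2004; Jeż, 2016), also with regular constraints (Diekert, Gutiérrez and Hagenah, 2005). Theorem 14 does not improve these bounds. A terminating RMC problem could also be built from Jeż's recompression, which compresses letters and keeps the equation of linear size. What Lemma 13 adds is a polynomial bound for a calculus that works by case splits on variables. Makanin's algorithm also works this way, and its known bound is exponential space (Gutiérrez, 1998).

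Two ideas in Section 4 have earlier sources. The rule (power) is a version of the classical translation of periodic factors into linear equations on exponents, which goes back to Makanin's algorithm. Eisenhofer et al. (2026) also combine powers with Nielsen rules. Splitting long words first and using periodicity to keep few overlaps is the idea behind Plandowski's (1994) equality test for compressed words.

For arbitrary length constraints, undecidability was announced by Li (see Mansutti and Starchak, 2026) and by Gambhir (2026). Mansutti and Starchak give a further proof. On the positive side, Lin and Majumdar (2021) introduced the counter system that underlies Section 3.3. They decide general length constraints when each of its nodes lies on at most one simple cycle, and for regular-oriented equations with regular constraints. Day and Konefal treat quadratic equations with at most two variables (see the account in Gambhir, 2026). Ciobanu and Zetzsche (2024) decide arbitrary word equations with counting constraints of the form $f\ne0$, but not $f\le0$. Theorem 9 handles an order constraint for all quadratic systems.

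The closest work to Lemma 3 is that of Diekert, Natterer and Thumm (2025). They pump a variable occurring on both sides of a quadratic equation, using components of the Nielsen graph and Green's relations, in order to study the exponent of periodicity. The monoid calculation in Lemma 3 is a standard argument from the theory of those relations. The terms *winner* and *loser* come from Rauzy induction. The rules Cover and Accelerate, and the use of Dickson's lemma, follow the pattern of Karp and Miller (1969). The new steps in Section 3 are the monotone minima of Lemma 6, the form of the acceleration, and the termination argument of Lemma 8.
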